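# An All-Shifted Interior-Point Method That Converges with a Fixed Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logarithmic barrier method is formulated in which the barrier parameter is held fixed. The slacks and multipliers receive a common shift, the shifted variables satisfy the usual central-path equation, and only the shift is updated. For every solvable maximal monotone complementarity problem over a product of orthants and semidefinite cones, and every value of the parameter, the whole primal-dual sequence converges to a solution. Strict feasibility, strict complementarity and uniqueness are not required. The conclusion persists when each subproblem is replaced by one Newton step, provided that the first step is short in a local norm. This proviso can be met for every parameter value if a bound on some solution is known. For a convex quadratic objective and affine constraints, an iteration then consists of one linear system, and the scaling matrices have a positive-definite limit. Convergence is R-linear for every solvable convex quadratic program, and for a semidefinite program whenever the limit is strictly complementary. For nonconvex problems with twice continuously differentiable functions, the one-step method converges locally and R-linearly under the second-order sufficient condition alone, once the objective has been multiplied by a sufficiently small positive constant.

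**Keywords:** Interior-point methods, shifted barrier methods, multiplier methods, semidefinite programming, degeneracy, Douglas–Rachford splitting.

## 1 Introduction

The subject of this paper is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\succeq 0, \tag{NIP}$$

where $c(x)$ is a block-diagonal symmetric matrix of order $m$. Blocks of order one are ordinary inequality constraints. The optimality conditions for (NIP) have the form

$$(s,w)\in G,\qquad s\succeq0,\qquad w\succeq0,\qquad \langle s,w\rangle=0, \tag{CP}$$

where the set $G$ links the slacks $s$ to the multipliers $w$. If (NIP) is convex, then $G$ may be chosen to be maximal monotone.

Powell [1] showed that a quadratic penalty parameter need not be driven to its limit if the constraints are shifted. The resulting method of multipliers converges on convex problems with any fixed parameter (Rockafellar [2]). For inequality constraints, however, its subproblems are not twice differentiable. The logarithmic barrier has the opposite properties. Newton's method is provably efficient for its subproblems, but the parameter must tend to zero, and the scaling matrices degenerate as it does so.

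Gill and Zhang [3] proposed shifting both the primal and the dual variables of a barrier method. Their analysis allows the parameters to tend to zero and gives a result about limit points. It leaves open whether shifts can do for a barrier function what they do for a penalty function. It is shown here that they can. The basic iteration, with $\mu>0$ fixed and $e$ the identity, is

$$\text{find }(s,w)\in G\text{ with }(s+h)(w+h)=\mu^2e,\qquad\text{then set }\ h\leftarrow h+\tfrac12\min(s,w). \tag{1}$$

The following results are established.

1. If $G$ is maximal monotone and (CP) is solvable, then (1) converges to a solution for every $\mu>0$ and every initial shift $0\prec h\preceq\mu e$ (Theorem 4.1).
2. With a damped update of $h$, one Newton step per update is enough, provided that the first Newton decrement is at most $\frac12$ (Theorem 5.1). Given a suitable bound $R$ on a solution and $\epsilon\le\mu\le R$, a residual of size $\epsilon$ is reached in $O\big(m(1+\ln(R/\mu))\mu^2/\epsilon^2\big)$ Newton steps, including initialization (Theorem 5.2).
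3. For affine $G$, the one-step method converges R-linearly if all blocks have order one, or if the limit is strictly complementary (Theorem 5.3).
4. For nonconvex problems with scalar constraints and a suitably scaled objective, the one-step method converges locally and R-linearly under second-order sufficiency, without a constraint qualification or strict complementarity (Theorem 6.1).

All four results come from one potential function of the shift.

Section 2 reviews earlier work, and Section 3 introduces the potential function. Iteration (1) is analyzed in Section 4 and its one-step form in Section 5. Section 6 treats nonconvex problems.

### 1.1 Notation and terminology

The matrices $s$, $w$, $h$, and so on, are symmetric and have the block structure of $c(x)$. We write $\langle s,w\rangle=\operatorname{trace}(sw)$, and $\|\cdot\|$ and $\|\cdot\|_2$ denote the Frobenius and spectral norms. For $a\succ0$, let $\|z\|_a=\|a^{-1/2}za^{-1/2}\|$. If $0\prec p\preceq a$, then $\|z\|_a\le\|z\|_p$. The derivative of $c$ is $J$, its adjoint is $J^T$, and $H(x,y)$ is the Hessian of $f(x)-\langle y,c(x)\rangle$. The letter $K$ denotes a constant that does not depend on the iteration and may change from line to line.

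Let $|z|=(z^2)^{1/2}$ and $z_+=\frac12(|z|+z)$. The *residual* of $(s,w)$ is $r=\min(s,w)=\frac12(s+w-|s-w|)$. It satisfies

$$s-r=(s-w)_+,\qquad w-r=(w-s)_+,\qquad \langle s,w\rangle=\langle r,|s-w|\rangle+\|r\|^2. \tag{2}$$

A pair is *complementary* if $s,w\succeq0$ and $\langle s,w\rangle=0$, which is equivalent to $r=0$. If $s,w\succeq0$, then $\langle r,|s-w|\rangle=\langle w,(s-w)_+\rangle+\langle s,(w-s)_+\rangle\ge0$. Hence

$$\|\min(s,w)\|^2\le\langle s,w\rangle\quad\text{for } s,w\succeq0. \tag{3}$$

A set $G$ is *monotone* if $\langle s-s',w-w'\rangle\ge0$ for any two of its points. In that case

$$\|s-s'\|^2+\|w-w'\|^2\le\|(s+w)-(s'+w')\|^2. \tag{4}$$

Minty's theorem [4] states that a monotone set is maximal if and only if $s+w$ takes every value on it. Maximal monotone sets are closed.

## 2 Background

Shifted barrier functions go back at least to Gill, Murray, Saunders and Wright [5], Freund [6] and Polyak [7]. For a scalar constraint, Polyak's modified barrier method and the primal-dual method of Gill, Kungurtsev and Robinson [8] use the equation $(s+\mu^B)w=\mu^Bw^E$, where $w^E$ is a multiplier estimate. The right-hand side is the weight of a logarithmic term. At an inactive constraint this weight must tend to zero, so the barrier functions are not uniformly self-concordant. For general convex problems with a fixed parameter, the standard theory gives optimality for averages of the primal iterates (Polyak and Teboulle [9]). The kernels of Auslender, Teboulle and Ben-Tiba [10] give smooth and globally convergent multiplier methods, but their penalty terms tend to piecewise quadratics as a multiplier tends to zero.

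Gill and Zhang [3] use the all-shifted equation

$$(s+\mu^B)(w+\mu^B)=\mu^B(s^E+w^E+\mu^B), \tag{5}$$

whose weight stays positive at a solution. Related equations are used in the solver of Rojas et al. [11]. Degeneracy still causes difficulty if the estimates $(s^E,w^E)$ are set to the previous solution. When $\frac12s^2$ is minimized subject to $s\ge0$, we have $w=s$, and (5) becomes $s_{k+1}^2=2\mu^B(s_k-s_{k+1})$. For $s_0>0$ this gives $1/s_k\le1/s_0+k/(2\mu^B)$, so convergence is sublinear. The modified barrier method behaves in the same way.

Iteration (1) differs from (5) in two respects. First, each constraint has its own shift $h$, chosen so that all the weights $h(s^E+w^E+h)$ equal $\mu^2$. This makes the equation meaningful for matrices. Second, the shift is updated by the residual, in the manner of Powell.

Several ingredients of the analysis are known. The inequality of Lemma 3.2 underlies the Douglas–Rachford method (Lions and Mercier [12], Eckstein and Bertsekas [13]). The Newton estimates of Lemma 5.1 and the cold start of Theorem 5.2 are of a standard type (see Nesterov and Nemirovskii [14] and Roos [15]). Ding and Yang [16] prove last-iterate convergence of a first-order semidefinite method with a fixed shift in a log-determinant kernel.

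Under second-order sufficiency alone, local convergence is known for the method of multipliers (Fernández and Solodov [17]) and for Newton methods that identify the active set (Izmailov and Solodov [18]). Section 6 uses neither inner iterations nor identification. I am not aware of an earlier occurrence of (1) or of its convergence theory.

## 3 An All-Shifted Barrier Function with a Fixed Weight

For $h\succ0$, define

$$\psi(s;h)=\langle h,s\rangle-\mu^2\ln\det(s+h).$$

The first part of (1) states that $w=-\nabla\psi(s;h)$. If $c$ is affine, it is the optimality condition for minimizing $f(x)+\psi(c(x);h)$. The linear term of $\psi$ is the dual shift.

Let $\mathcal H=\{h:0\prec h\preceq\mu e\}$, and define

$$\Phi(h)=\tfrac12\|h\|^2-\mu^2\ln\det h,\qquad v(h)=-\nabla\Phi(h)=\mu^2h^{-1}-h.$$

The map $v$ is a homeomorphism from $\mathcal H$ onto the positive-semidefinite matrices, with $v^{-1}(u)=\frac12\big((u^2+4\mu^2e)^{1/2}-u\big)$. On $\mathcal H$ the Hessian of $\Phi$ is at least twice the identity.

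Given a complementary pair $(s^*,w^*)$, put $u^*=s^*+w^*$ and $h^*=v^{-1}(u^*)$. The matrices $s^*$, $w^*$ and $h^*$ commute, so

$$(s^*+h^*)(w^*+h^*)=h^*(u^*+h^*)=\mu^2e.$$

Thus every solution of (CP) is a fixed point of (1), for every $\mu$. Progress will be measured by

$$V_*(h)=\big(\Phi(h)-\Phi(h^*)+\langle u^*,h-h^*\rangle\big)/\mu^2 .$$

Dividing $G$ and all the matrices by $\mu$ leaves $V_*$ and the algorithms unchanged. *The proofs therefore take $\mu=1$ unless stated otherwise.*

**Lemma 3.1.** *The function $V_*$ is nonnegative, vanishes only at $h^*$, and has level sets that are compact subsets of the positive-definite cone. Moreover:*

**(i)** *if $h\in\mathcal H$, then $V_*(h)\le\|v(h)-u^*\|^2/(4\mu^2)$;*

**(ii)** *if $R\ge\max(\mu,\|u^*\|_2)$, then $V_*(\mu^2e/R)\le m(1+\ln(R/\mu))$.*

*Proof.* The function $V_*$ is strictly convex, has zero gradient at $h^*$, and tends to infinity at the boundary of the cone and at infinity. Strong convexity on $\mathcal H$ gives

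$$V_*(h)\le\langle u^*-v(h),h-h^*\rangle-\|h-h^*\|^2\le\tfrac14\|v(h)-u^*\|^2 .$$

Part (ii) follows from $\Phi\ge m/2$, $\langle u^*,h^*\rangle\ge0$, $\Phi(e/R)\le m/2+m\ln R$ and $\langle u^*,e/R\rangle\le m$. ∎

**Lemma 3.2.** *Let $(s^*,w^*)$ be complementary. For any $s$, $w$ and $d$, it holds that $\langle u^*,d\rangle=\langle s,w\rangle-\Gamma$, where*

$$\Gamma=\langle s-s^*,w-w^*\rangle+\langle w^*,s-d\rangle+\langle s^*,w-d\rangle. \tag{6}$$

*If both pairs lie in a monotone set and $d\preceq s$, $d\preceq w$, then each term of $\Gamma$ is nonnegative.*

*Proof.* Expand (6) and use $\langle s^*,w^*\rangle=0$. The inner product of two positive-semidefinite matrices is nonnegative. ∎

The next assumption is in force until the end of Section 5.

**Assumption 3.1.** *The set $G$ is maximal monotone and (CP) has a solution.*

**Lemma 3.3.** *Let $(s_k,w_k)\in G$, $h_k\in\mathcal H$ and $0\le\epsilon_k\to0$. Suppose that $V_*(h_k)+\epsilon_k$ is nonincreasing for every solution $(s^*,w^*)$, that $r_k\to0$, and that $s_k+w_k-v(h_k)\to0$. Then $(s_k,w_k)$ converges to a solution $(\bar s,\bar w)$, and $h_k\to v^{-1}(\bar s+\bar w)$.*

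*Proof.* By Lemma 3.1, the shifts lie in a compact subset of $\mathcal H$. Hence $s_k+w_k$ and $|s_k-w_k|=s_k+w_k-2r_k$ are bounded. Let $(\bar s,\bar w,\bar h)$ be a limit point of $(s_k,w_k,h_k)$. Then $(\bar s,\bar w)$ is a solution and $v(\bar h)=\bar s+\bar w$.

For this solution, $V_*(h_k)+\epsilon_k$ is nonincreasing and tends to zero along a subsequence. It follows that $h_k\to\bar h$ and $s_k+w_k\to\bar s+\bar w$. Inequality (4) completes the proof. ∎

## 4 The Method with Exact Subproblem Solutions

### 4.1 The algorithm

> **Algorithm 1** Updating the shift with a fixed barrier parameter.
>
> 1: **Restrictions:** $\mu>0$, $h_0\in\mathcal H$;
> 2: **for** $k=0,1,\dots$ **do**
> 3:  Find $(s_k,w_k)\in G$ with $s_k+h_k\succ0$ and $w_k+h_k=\mu^2(s_k+h_k)^{-1}$;
> 4:  Set $r_k\leftarrow\min(s_k,w_k)$ and $h_{k+1}\leftarrow h_k+\frac12r_k$;
> 5: **end for**

Any estimates $s^E,w^E\succeq0$ define a warm start $h_0=v^{-1}(s^E+w^E)$. In terms of $u_k=v(h_k)$, the formal limit of Algorithm 1 as $\mu\to\infty$ is $s_k+w_k=u_k$, $u_{k+1}=u_k-r_k$, which is the Douglas–Rachford method. At the other extreme, Step 3 with $h=0$ defines a point on the central path.

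### 4.2 Convergence analysis

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 is well defined and $(s_k,w_k)$ converges to a solution of (CP). For every solution $(s^*,w^*)$,*

$$\sum_{k=0}^\infty\|r_k\|^2\le4\mu^2V_*(h_0)\le\|v(h_0)-s^*-w^*\|^2 .$$

*Proof.* First we show that Step 3 has a solution for any $h\in\mathcal H$. The point $s^*$ lies in the domain of $G$ and in the interior of the domain of $\psi$. Hence $G+\nabla\psi$ is maximal monotone (Rockafellar [19]). For each $t>0$, Minty's theorem gives $(s_t,w_t)\in G$ with $w_t+\nabla\psi(s_t)+t(s_t-s^*)=0$. Put $\tilde\psi=\psi+\langle w^*,\cdot\rangle$. Convexity and monotonicity give

$$\tilde\psi(s_t)-\tilde\psi(s^*)\le\langle\nabla\psi(s_t)+w^*,s_t-s^*\rangle\le\langle\nabla\psi(s_t)+w_t,s_t-s^*\rangle\le0 .$$

As $h+w^*\succ0$, the level sets of $\tilde\psi$ are compact subsets of its domain. Any limit point of $(s_t,w_t)$ as $t\to0$ solves Step 3. The solution is unique because $\nabla\psi$ is strictly monotone.

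Now omit the subscript $k$, and put $a=s+h$ and $p=\min(a,a^{-1})$. Then

$$p\in\mathcal H,\qquad r=p-h,\qquad |s-w|=|a-a^{-1}|=v(p).$$

In particular, $h_{k+1}=\frac12(h+p)\in\mathcal H$. Strong convexity of $\Phi$ between $h+tr$ and $p$, followed by (2), gives

$$\langle\nabla\Phi(h+tr),r\rangle\le-\langle v(p),r\rangle-2(1-t)\|r\|^2=-\langle s,w\rangle-(1-2t)\|r\|^2 .$$

Integrating over $0\le t\le\frac12$ yields

$$\Phi(h_{k+1})\le\Phi(h_k)-\tfrac12\langle s_k,w_k\rangle-\tfrac14\|r_k\|^2. \tag{7}$$

Lemma 3.2 with $d=r_k$ gives $\langle u^*,h_{k+1}-h_k\rangle\le\frac12\langle s_k,w_k\rangle$. Adding this to (7) gives

$$V_*(h_{k+1})\le V_*(h_k)-\tfrac14\|r_k\|^2 .$$

The stated bounds follow by summation and Lemma 3.1(i).

Finally, $s_k+w_k=v(h_k+r_k)+2r_k$, where $r_k\to0$ and $h_k$ stays in a compact subset of $\mathcal H$. Hence Lemma 3.3 applies with $\epsilon_k=0$. ∎

To apply the theorem to (NIP), let $f$ be convex and $c$ be concave with respect to $\succeq$. The subproblem is

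$$\underset{x,s}{\text{minimize}}\ \ f(x)+\psi(s;h_k)\quad\text{subject to}\quad c(x)\succeq s. \tag{8}$$

If $c$ is affine, the constraint of (8) may instead be $c(x)=s$, which gives an unconstrained barrier problem. In either case, $w_k=-\nabla\psi(s_k;h_k)$.

**Corollary 4.1.** *Suppose that the convex problem (NIP) has a solution $x^*$ with a Lagrange multiplier $w^*$, and that each subproblem has a minimizer $(x_k,s_k)$. Then $w_k$ converges to a Lagrange multiplier, $f(x_k)\to f(x^*)$, and $c(x_k)\succeq r_k\to0$. If the solution set is bounded, then the minimizers exist, $\{x_k\}$ is bounded, and all its limit points solve (NIP).*

*Proof.* Let $g(s)$ be the infimum of $f(x)$ subject to the constraint of the subproblem. Put $s^*=c(x^*)$ and $f^*=f(x^*)$. Then $g$ is convex and $w^*\in\partial g(s^*)$. The subdifferential of the closure of $g$ is a maximal monotone set that contains $\partial g$ [20]. As $f(x_k)=g(s_k)$ and $w_k\in\partial g(s_k)$, Theorem 4.1 applies. Let $(\bar s,\bar w)$ be the limit. The inequalities

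$$f^*+\langle w^*,s_k\rangle\le f(x_k)\le f^*+\langle w_k,s_k-s^*\rangle$$

imply that $f(x_k)\to f^*$, because $\langle w^*,\bar s\rangle\ge0$ and $\langle\bar w,\bar s-s^*\rangle\le0$. Passing to the limit in $f(x)\ge f(x_k)+\langle w_k,c(x)-s_k\rangle$ shows that $\bar w$ is a multiplier. Also, $c(x_k)\succeq s_k\succeq r_k$.

If the solution set is bounded, then the convex function $\max\{f(x)-f^*,-\lambda_{\min}(c(x))\}$ has one, and hence every, nonempty level set bounded. This proves the assertions about $\{x_k\}$. The objective of (8) is at least $f^*+\tilde\psi(s)$. Its level sets are therefore bounded in $s$, and then in $x$, so a minimizer exists. ∎

## 5 The Method with One Newton Step per Shift

### 5.1 The algorithm

Linearizing the barrier gradient about $s+h=a_k$ gives the Newton equations

$$(s,w)\in G,\qquad w+h_k=\mu^2\big(2a_k^{-1}-a_k^{-1}(s+h_k)a_k^{-1}\big). \tag{9}$$

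These have a unique solution, by Minty's theorem applied to the variables $a_k^{-1/2}sa_k^{-1/2}$ and $a_k^{1/2}wa_k^{1/2}/\mu^2$.

Suppose that $f$ is a convex quadratic with Hessian $H$, that $c$ is affine, and that $H+J^TJ\succ0$. The last condition loses no generality, because a solvable problem is constant along the null space of $H+J^TJ$. Then $G=\{(c(x),w):\nabla f(x)=J^Tw\}$ is affine and maximal monotone, and (9) is one linear system with the matrix

$$H+J^TD_kJ,\qquad\text{where}\quad D_kz=\mu^2a_k^{-1}za_k^{-1}. \tag{10}$$

> **Algorithm 2** The one-step all-shifted method.
>
> 1: **Restrictions:** $\mu>0$, $h_0\in\mathcal H$, $a_0\succ0$;
> 2: **for** $k=0,1,\dots$ **do**
> 3:  Compute $(s_k,w_k)$ from (9);
> 4:  Set $a_{k+1}\leftarrow s_k+h_k$ and $b_{k+1}\leftarrow w_k+h_k$;
> 5:  Set $p_k\leftarrow\big(b_{k+1}^{-1}+(a_{k+1}^{-1}-a_{k+1}/\mu^2)_+\big)^{-1}$ and $d_k\leftarrow p_k-h_k$;
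> 6:  Set $\lambda_k\leftarrow\max\{\|d_k\|_{h_k},\|d_k\|_{p_k}\}$ and $\alpha_k\leftarrow1/(8(1+\lambda_k))$;
> 7:  Set $h_{k+1}\leftarrow h_k+\alpha_kd_k$;
> 8: **end for**

If the Newton step happens to solve the subproblem exactly, then $d_k=r_k$. In general, Step 5 ensures that $d_k$ is a lower bound for both $s_k$ and $w_k$, as Lemma 3.2 requires. The analysis uses the Newton decrement $\delta_k=\|a_{k+1}-a_k\|_{a_k}$ and the quantity $\theta_k=\lambda_k/(1+\lambda_k)$.

### 5.2 Convergence analysis

In the next two lemmas, $a$ and $b$ stand for $a_{k+1}$ and $b_{k+1}$, and the subscript $k$ is omitted from $s$, $w$, $h$, $p$, $d$, $r$ and the scalars.

**Lemma 5.1.** **(i)** *For every $(s',w')\in G$,*

$$\delta\le\|s'+h-a_k\|_{a_k}+\|w'+h-\mu^2a_k^{-1}\|_{\mu^2a_k^{-1}}.$$

**(ii)** *If $\mu=1$ and $\delta<1$, then $a\succ0$, $b\succ0$ and*

$$(1-\delta^2)a^{-1}\preceq b\preceq a^{-1},\qquad\langle a,b\rangle=m-\delta^2,\qquad\|b-a^{-1}\|_{a^{-1}}\le\delta^2 .$$

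*Proof.* Put $E=a_k^{-1/2}aa_k^{-1/2}-e$. Then $\delta=\|E\|$, and (9) gives $a_k^{1/2}ba_k^{1/2}=e-E$. Define

$$X=a_k^{-1/2}(s'+h)a_k^{-1/2}-e,\qquad Y=a_k^{1/2}(w'+h)a_k^{1/2}-e.$$

Monotonicity gives $\langle E-X,-E-Y\rangle\ge0$, which is equivalent to $\|2E-X+Y\|\le\|X+Y\|$. Hence $\|E\|\le\|X\|+\|Y\|$, which is (i). Part (ii) holds because $a^{1/2}ba^{1/2}$ is similar to $ab$, and hence to $e-E^2$. ∎

The following lemma makes no use of monotonicity.

**Lemma 5.2.** *Let $\mu=1$, $h\in\mathcal H$ and $\delta\le\frac12$. Then the following hold.*

**(i)** *The matrix $p$ is positive definite and is a lower bound for $e$, $a$, $a^{-1}$ and $b$. Consequently $d\preceq s$, $d\preceq w$, $\|d\|\le\lambda$ and $h_{k+1}\in\mathcal H$.*

**(ii)** *$\|r\|\le\lambda+\delta$.*

**(iii)** *For every complementary pair $(s^*,w^*)$, with $\Gamma$ defined by (6),*

$$V_*(h_{k+1})\le V_*(h)-0.108\,\theta^2+\tfrac14\delta^2-\alpha\Gamma .$$

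**(iv)** *If $\lambda\le1$ and $h$ lies in a fixed compact subset of $\mathcal H$, then $\|s+w-v(h)\|\le K(\lambda+\delta)$.*

*Proof.* Put $q=p^{-1}$, $q_0=a+(a^{-1}-a)_+$ and $p_0=q_0^{-1}$. The matrix $q_0$ dominates $e$, $a$ and $a^{-1}$, and $p_0+q_0=a+a^{-1}$. By Step 5 and Lemma 5.1(ii), $q=q_0+(b^{-1}-a)\succeq q_0$ and $q\succeq b^{-1}$. Taking inverses proves (i).

Define $Z=p+q-a-b$ and $N=(b^{-1}-a)+(a^{-1}-b)$. Both terms of $N$ are positive semidefinite. Therefore

$$Z=N-(p_0-p)\preceq N,\qquad\langle p,N\rangle\le\langle b,b^{-1}-a\rangle+\langle a,a^{-1}-b\rangle=2\delta^2. \tag{11}$$

For (ii), note that $r=d+\min(a-p,b-p)$. By (3) and (11),

$$\|r-d\|^2\le\langle a-p,b-p\rangle=\langle a,b\rangle-m+\langle p,Z\rangle\le\delta^2 .$$

For (iii), let $\nu_i$ denote the eigenvalues of $p^{-1/2}hp^{-1/2}$. Then $\|d\|_p^2=\sum(1-\nu_i)^2$ and $\|d\|_h^2=\sum(1-1/\nu_i)^2$. Hence $(1+\lambda)^{-1}\le\nu_i\le1+\lambda$, and

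$$B:=\langle h,q\rangle+\langle h^{-1},p\rangle-2m=\sum_i\frac{(1-\nu_i)^2}{\nu_i}=\sum_i\nu_i\Big(1-\frac1{\nu_i}\Big)^2\ge\frac{\lambda^2}{1+\lambda}.$$

Substitute $s=a-h$, $w=b-h$ and $a+b=p+q-Z$, and use $h\preceq(1+\lambda)p$ with (11). This gives

$$\langle\nabla\Phi(h),d\rangle+\langle s,w\rangle=-B-\delta^2+\langle h,Z\rangle\le-\frac{\lambda^2}{1+\lambda}+2(1+\lambda)\delta^2 .$$

By Lemma 3.2, it follows that

$$\alpha\langle\nabla V_*(h),d\rangle\le-\tfrac18\theta^2+\tfrac14\delta^2-\alpha\Gamma .$$

Both $\alpha\|d\|$ and $\alpha\|d\|_h$ are at most $\theta/8$. As $t-\ln(1+t)\le\frac47t^2$ for $|t|\le\frac18$, the remainder in the first-order expansion of $V_*(h+\alpha d)$ is at most $(\frac12+\frac47)\theta^2/64<0.017\,\theta^2$. This proves (iii).

For (iv), write $s+w-v(h)=d-qdh^{-1}-Z$, where $q\preceq2h^{-1}$. Also,

$$\|p_0-p\|=\|p_0(q-q_0)p\|\le\|N\|\le\|q\|_2\langle p,N\rangle\le2\|q\|_2\delta^2 .$$

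Hence $\|Z\|\le K\delta^2$, and (iv) follows. ∎

**Theorem 5.1.** *Let Assumption 3.1 hold and suppose that $\delta_0\le\frac12$. Then Algorithm 2 is well defined, $(s_k,w_k)$ converges to a solution $(\bar s,\bar w)$, and for every solution $(s^*,w^*)$,*

$$\sum_{k=0}^\infty\min\{\mu,\|r_k\|\}^2\le160\,\mu^2\big(V_*(h_0)+\tfrac35\delta_0^2\big). \tag{12}$$

*The operators $D_k$ of (10) converge to a limit whose eigenvalues lie in $[\beta^{-2},\beta^2]$, where $\beta=1+\|\bar s+\bar w\|_2/\mu$.*

*Proof.* Suppose that $\delta_k\le\frac12$. Apply Lemma 5.1(i) at iteration $k+1$ with $(s',w')=(s_k,w_k)$. As $p\preceq a$ and $p\preceq a^{-1}$,

$$\delta_{k+1}\le\alpha\|d\|_a+\alpha\|d\|_{a^{-1}}+\|b-a^{-1}\|_{a^{-1}}\le\tfrac14\theta_k+\delta_k^2. \tag{13}$$

By induction, $\delta_k\le\frac12$ for all $k$. It also follows that

$$\delta_{k+1}^2\le\tfrac18\theta_k^2+\tfrac12\delta_k^2. \tag{14}$$

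Put $U_k=V_*(h_k)+\frac35\delta_k^2$. Lemma 5.2(iii) and (14) give

$$U_{k+1}\le U_k-\tfrac1{32}(\theta_k^2+\delta_k^2)-\alpha_k\Gamma_k, \tag{15}$$

because $0.108-\frac3{40}>\frac1{32}$ and $\frac35-\frac3{10}-\frac14>\frac1{32}$. Here $\Gamma_k\ge0$ by Lemmas 3.2 and 5.2(i).

By Lemma 5.2(ii), $\min\{1,\|r_k\|\}^2\le(2\theta_k+\delta_k)^2\le5(\theta_k^2+\delta_k^2)$. Summing (15) now proves (12), and shows that $\lambda_k$, $\delta_k$ and $r_k$ tend to zero. The shifts stay in a level set of $V_*$, so Lemma 5.2(iv) gives $s_k+w_k-v(h_k)\to0$. Lemma 3.3 applies with $\epsilon_k=\frac35\delta_k^2$.

Finally, $a_k\to\bar s+\bar h$, where $\bar h=v^{-1}(\bar s+\bar w)$. The bound on the eigenvalues follows from $\beta^{-1}e\preceq\bar h\preceq\bar s+\bar h\preceq\bar h^{-1}\preceq\beta e$. ∎

For a quadratic objective, the matrices (10) therefore have a positive-definite limit. The vectors $x_k$ also converge, because $(H+J^TJ)(x_k-x_j)=J^T(s_k-s_j+w_k-w_j)$.

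The next theorem gives two ways of meeting the condition $\delta_0\le\frac12$.

**Theorem 5.2.** *Let Assumption 3.1 hold and let $(s^*,w^*)$ be a solution.*

**(i)** *(Warm start.) Let $(s^E,w^E)$ be complementary, and put $u^E=s^E+w^E$ and $\Delta=\|s^E-s^*\|+\|w^E-w^*\|$. Choose $h_0=v^{-1}(u^E)$ and $a_0=s^E+h_0$. If $\mu^2\ge2\Delta(\mu+\|u^E\|_2)$, then $\delta_0\le\frac12$ and $V_*(h_0)\le\Delta^2/(4\mu^2)$.*

**(ii)** *(Cold start.) Let $R\ge2(\|s^*\|+\|w^*\|)$ and $0<\mu\le R$. Then at most $\lceil44m\ln(R/\mu)\rceil$ solves of the form (9) produce $a_0$ such that $\delta_0\le\frac12$ for $h_0=\mu^2e/R$. For $0<\epsilon\le\mu$, the subsequent run of Algorithm 2 has at most*

$$160\big(m+m\ln(R/\mu)+\tfrac3{20}\big)\mu^2/\epsilon^2$$

*iterations with $\|r_k\|>\epsilon$.*

*Proof.* For (i), note that $a_0$ and $\mu^2a_0^{-1}=w^E+h_0$ both dominate $h_0$, and that $h_0\succeq\mu^2e/(\mu+\|u^E\|_2)$. Apply Lemma 5.1(i) with $(s',w')=(s^*,w^*)$, and then Lemma 3.1(i).

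For (ii), start at $a=Re$ with $\mu^2$ replaced by $\tau=R^2$, and always use the shift $\tau e/R$. After each Newton step, replace $\tau$ by $\max\{\mu^2,(1-\frac1{22m})\tau\}$, and stop when $\tau=\mu^2$. By Lemma 5.1(i), the first decrement is at most $(\|s^*\|+\|w^*\|)/R\le\frac12$.

Suppose that a step with $\delta\le\frac12$ has produced $(a,b)$, and rescale so that $\tau=1$. Then $R\ge1$ and $h=e/R$. Monotonicity gives $\langle a-h-s^*,b-h-w^*\rangle\ge0$, and hence

$$\langle h,a+b\rangle\le\langle a,b\rangle+\|h\|^2+\langle h,u^*\rangle\le3m .$$

By Lemma 5.1(ii), $\|h\|_a+\|h\|_{a^{-1}}\le\langle h,a^{-1}+a\rangle\le4m$. If the next parameter is $1-t$, where $t\le\frac1{22m}$, then Lemma 5.1(i) bounds the next decrement by

$$\frac{\delta^2+t\big(\|h\|_a+\|h\|_{a^{-1}}+\sqrt m\big)}{1-t}\le\frac{\frac14+\frac5{22}}{1-\frac1{22}}=\frac12 .$$

The last assertion follows from (12) and Lemma 3.1(ii). ∎

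The smallest $\mu$ allowed in (i) gives $\sum_k\min\{\mu,\|r_k\|\}^2=O(\Delta^2+\Delta\|u^E\|_2)$, with no explicit dependence on the dimension. Taking $\mu=\epsilon$ in (ii) gives $O(m(1+\ln(R/\epsilon)))$ steps, the usual order for infeasible path following [15]. The theorem shows that the reduction of $\mu$ may be stopped at any value without losing convergence.

### 5.3 The rate of convergence

**Theorem 5.3.** *Under the conditions of Theorem 5.1, let $G$ be affine. Suppose that either* **(a)** *all blocks have order one, or* **(b)** *$\bar s+\bar w\succ0$. Then $(s_k,w_k)\to(\bar s,\bar w)$ R-linearly.*

*Proof.* Let $\mathcal S$ be the solution set, and let $\mathcal S'$ be its intersection with a small closed ball about $(\bar s,\bar w)$. Let $W_k$ be the minimum of $U_k$ over $(s^*,w^*)\in\mathcal S'$, and let $\Gamma_k$ be evaluated at a minimizer. Put $\sigma_k=\operatorname{dist}((s_k,w_k),\mathcal S)$. For large $k$, the solution nearest to $(s_k,w_k)$ is in $\mathcal S'$. Lemmas 3.1(i) and 5.2(iv) then give $W_k\le K(\sigma_k^2+\theta_k^2+\delta_k^2)$.

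It is enough to prove that, for large $k$,

$$\sigma_k^2\le K(\theta_k^2+\delta_k^2+\Gamma_k). \tag{16}$$

Indeed, (15) and $\alpha_k\to\frac18$ then give $W_k\le K(W_k-W_{k+1})$. Thus $W_k$, $\theta_k$ and $\delta_k$ tend to zero R-linearly. As $\|h_{k+1}-h_k\|\le\theta_k/8$, the shifts converge R-linearly. So does $(s_k,w_k)$, by Lemma 5.2(iv) and (4).

In case (a), the multifunction $r\mapsto\{(s,w)\in G:\min(s,w)=r\}$ is polyhedral, and is therefore upper Lipschitz continuous at zero (Robinson [21]). Hence $\sigma_k\le K\|r_k\|$ for large $k$, and (16) follows from Lemma 5.2(ii).

In case (b), let $\Pi$ and $\Pi'=e-\Pi$ be the orthogonal projections onto the ranges of $\bar s$ and $\bar w$. Monotonicity gives $\langle s^*,\bar w\rangle+\langle\bar s,w^*\rangle\le0$. Hence every solution lies in the subspace

$$\mathcal L=\{(s,w):s=\Pi s\Pi,\ w=\Pi'w\Pi'\}.$$

If the ball is small enough, then $s^*\succeq\Pi/K$ and $w^*\succeq\Pi'/K$ on $\mathcal S'$. For the bounded matrices $z=s_k-d_k\succeq0$, we obtain

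$$\|z-\Pi z\Pi\|^2\le2\|z\Pi'\|^2\le2\|z\|_2\langle\Pi',z\rangle\le K\langle w^*,z\rangle\le K\Gamma_k .$$

The same argument applies to $w_k-d_k$. Thus $(s_k,w_k)$ is within $K(\lambda_k+\Gamma_k^{1/2})$ of $\mathcal L$. As $G$ and $\mathcal L$ are intersecting affine sets, a bound of the same form holds for the distance to $G\cap\mathcal L$. Every point of $G\cap\mathcal L$ near $(\bar s,\bar w)$ is a solution, which proves (16). ∎

Case (a) includes every solvable convex quadratic program, and in particular the example of Section 2.

## 6 Solving the Nonconvex Problem

### 6.1 The algorithm

In this section, all blocks have order one, and $f$ and $c$ need not be convex or concave. An equality may be written as two inequalities, since no constraint qualification is used.

> **Algorithm 3** One Newton step per quadratic model.
>
> 1: Given $(x_0,y_0)$, set $h_0\leftarrow v^{-1}(|c(x_0)-y_0|)$ and $a_0\leftarrow(c(x_0)-y_0)_++h_0$;
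> 2: **for** $k=0,1,\dots$ **do**
> 3:  Set $J_k\leftarrow J(x_k)$ and $H_k\leftarrow H(x_k,y_k)$;
> 4:  Define $G_k=\{(c(x_k)+J_k\Delta x,\,w):\nabla f(x_k)+H_k\Delta x=J_k^Tw\}$;
> 5:  Perform Steps 3–7 of Algorithm 2 with $G=G_k$;
> 6:  Set $x_{k+1}\leftarrow x_k+\Delta x$ and $y_{k+1}\leftarrow w_k$;
> 7: **end for**

This is a sequential quadratic programming method in which each subproblem receives a single interior-point step.

### 6.2 Convergence analysis

Let $(x^*,w^*)$ be a KKT pair. Put $s^*=c(x^*)$, $J_*=J(x^*)$ and $H_*=H(x^*,w^*)$, and define

$$\pi(z)=\sum_{i:\,w_i^*>0}z_i^2+\sum_{i:\,s_i^*=w_i^*=0}\min(z_i,0)^2 .$$

The critical cone is $\{\xi:\pi(J_*\xi)=0\}$.

**Assumption 6.1.** *The functions $f$ and $c$ are twice continuously differentiable near $x^*$, and $\xi^TH_*\xi>0$ for every nonzero $\xi$ in the critical cone.*

By compactness of the unit sphere, there exist $\gamma>0$ and $\rho\ge0$ such that

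$$\xi^TH_*\xi+\rho\,\pi(J_*\xi)\ge\gamma\|\xi\|^2\quad\text{for all }\xi. \tag{17}$$

Multiplying $f$ by $t>0$ multiplies $w^*$, $\gamma$ and $\rho$ by $t$. Hence $\rho\le\frac1{20}$ holds once $f$ is scaled by a small enough constant. Some such restriction is necessary. For $f(x)=-x^2$ subject to $x\ge0$ and $-x\ge0$, with $w^*=0$, the Newton matrix is singular at the solution.

**Theorem 6.1.** *Let Assumption 6.1 hold, and suppose that (17) holds with $\rho\le\frac1{20}$. For every $\mu>0$, the pair $(x^*,w^*)$ has a neighborhood with the following property. For any $(x_0,y_0)$ in it, Algorithm 3 is well defined, the matrices $H_k+J_k^TD_kJ_k$ are bounded and uniformly positive definite, and $(x_k,y_k)$ converges R-linearly to $(x^*,\hat w)$ for some Lagrange multiplier $\hat w$.*

*Proof.* Dividing $c$ and $w$ by $\mu$, and $f$ by $\mu^2$, does not change $\rho$. We may therefore take $\mu=1$. Call $(x_k,y_k,a_k,h_k)$ the *state*, and call $(x^*,w^*,s^*+h^*,h^*)$ the *reference state*. Put $\xi_k=x_k-x^*$ and $\eta_k^2=\|\xi_k\|^2+\|\xi_{k+1}\|^2$.

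Let $\Lambda$ be the set of multipliers at $x^*$, and let $\Lambda'$ be its intersection with a small closed ball about $w^*$. Terms written $o(\cdot)$ are at most an arbitrarily small multiple of their argument, uniformly, once this ball and a neighborhood of the reference state are small enough. We first consider one iteration from a state in such a neighborhood.

*The step is well defined.* For an active constraint, $s_i^*+h_i^*\le1$. Hence $\pi(z)\le\|z\|^2_{s^*+h^*}$. By (17) and continuity,

$$\xi^TH_k\xi+\rho\|J_k\xi\|_{a_k}^2\ge\tfrac12\gamma\|\xi\|^2. \tag{18}$$

Thus $H_k+J_k^TD_kJ_k\succeq\frac12\gamma I$, and the iteration is a continuous map of the state. The reference state is a fixed point at which $\delta=\lambda=0$. We may therefore assume that $\lambda_k\le\frac18$, that $\delta_k$ is small, and that (18) also holds at the next state.

*The next decrement.* By Taylor's theorem, the pair $(s_k,w_k)$ satisfies the equations defining $G_{k+1}$, with $\Delta x=0$, up to errors $o(\eta_k)$. Removing these errors changes the next Newton point by $o(\eta_k)$, because the Newton matrix has a bounded inverse.

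For the corrected model, repeat the proof of Lemma 5.1(i) with $(s',w')=(s_k,w_k)$. By (18), monotonicity is replaced by $\langle E-X,-E-Y\rangle\ge-\rho\|E-X\|^2$. This gives $\|E-X\|\le\|X+Y\|/(1-\rho)$, and then

$$\|2E-X+Y\|^2\le\|X+Y\|^2+4\rho\|E-X\|^2\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\|X+Y\|^2 .$$

In place of (13), we obtain $\delta_{k+1}\le\frac{21}{19}(\frac14\theta_k+\delta_k^2)+o(\eta_k)$. As $\frac32\big(\frac{21}{76}\big)^2<\frac18$ and $\delta_k$ is small, (14) holds up to $o(\eta_k^2)$. Lemma 5.2 does not use monotonicity. Hence (15) holds up to $o(\eta_k^2)$, where $U_k$ and $\Gamma_k$ are formed with $(s^*,\tilde w)$ for any $\tilde w\in\Lambda'$.

*A lower bound on $\Gamma_k$.* Taylor's theorem and $J_*^T\tilde w=\nabla f(x^*)$ give

$$s_k=s^*+J_*\xi_{k+1}+O(\eta_k^2),\qquad J_*^T(w_k-\tilde w)=H_*\xi_{k+1}+o(\eta_k). \tag{19}$$

It follows that $\langle s_k-s^*,w_k-\tilde w\rangle=\xi_{k+1}^TH_*\xi_{k+1}+o(\eta_k^2)$ and $\pi(J_*\xi_{k+1})=\pi(s_k)+o(\eta_k^2)$. As $s_k\ge d_k$,

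$$\rho\,\pi(s_k)\le2\rho\|d_k\|^2+2\rho\sum_{i:\,w_i^*>0}[s_k-d_k]_i^2\le2\rho\lambda_k^2+\langle\tilde w,s_k-d_k\rangle .$$

The last inequality holds because the components $[s_k-d_k]_i$ in the sum are small and the corresponding $\tilde w_i$ are bounded away from zero. Substituting in (6) and using (17) gives

$$\Gamma_k\ge\gamma\|\xi_{k+1}\|^2-2\rho\lambda_k^2-o(\eta_k^2).$$

Now $\alpha_k\ge\frac19$, and $2\rho\alpha_k\lambda_k^2=\frac14\rho(1+\lambda_k)\theta_k^2\le\theta_k^2/64$. Therefore $\widetilde U_k=U_k+\frac\gamma{18}\|\xi_k\|^2$ satisfies

$$\widetilde U_{k+1}\le\widetilde U_k-\tfrac1{64}(\theta_k^2+\delta_k^2)-\tfrac\gamma{20}\eta_k^2\quad\text{for every }\tilde w\in\Lambda'. \tag{20}$$

*The iterates stay in the neighborhood.* Take $\tilde w=w^*$. As $(x_0,y_0)\to(x^*,w^*)$, the initial state tends to the reference state and $\widetilde U_0\to0$. Suppose that states $0,\dots,k$ lie in the neighborhood. By (20), the quantities $V_*(h_k)$, $V_*(h_{k+1})$, $\theta_k^2$, $\delta_k^2$ and $\eta_k^2$ are at most $K\widetilde U_0$.

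Lemma 3.1 and (19) then show that $h_k$, $h_{k+1}$, $x_{k+1}$ and $s_k$ are close to their reference values. Lemma 5.2(iv) shows the same for $w_k$. Hence, if $\widetilde U_0$ is small enough, all the states lie in the neighborhood, and every $w_k$ is as close to $w^*$ as desired.

*The rate.* We have $w_k\ge r_k$, with equality in the inactive components, and (19) gives $J_*^Tw_k-\nabla f(x^*)=O(\eta_k)$. Hoffman's error bound for linear inequalities [22] and Lemma 5.2(ii) give

$$\operatorname{dist}(w_k,\Lambda)\le K(\eta_k+\theta_k+\delta_k),$$

and the nearest multiplier lies in $\Lambda'$. Let $W_k$ be the minimum of $\widetilde U_k$ over $\Lambda'$. Lemmas 3.1(i) and 5.2(iv), together with (19) and (20), yield

$$W_k\le K(\theta_k^2+\delta_k^2+\eta_k^2)\le K(W_k-W_{k+1}).$$

Thus $\theta_k$, $\delta_k$ and $\eta_k$ tend to zero R-linearly. It follows that $h_k$ and $s_k$ converge R-linearly, and so does $w_k=v(h_k)-s_k+O(\theta_k+\delta_k)$. The limit of $w_k$ lies in $\Lambda$. ∎

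## 7 Conclusions

A common primal and dual shift makes the logarithmic barrier exact at any fixed parameter. On solvable convex problems, the resulting method has the global convergence of the method of multipliers, while its barrier terms keep a fixed positive weight. For quadratic objectives and affine constraints, it requires one linear system per update, and the scaling matrices do not degenerate.

Several limitations should be noted. The complexity bounds count the iterations with a large residual, and do not give a uniform rate for the last iterate. The cold-start bound is proportional to $m$ rather than $\sqrt m$. The nonconvex result is local and depends on the scaling of the objective. Finally, the step length in Algorithm 2 was chosen for the proofs, and no numerical experiments are reported.
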